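# The cost of the θ\*-center: optimal dual rates for penalty and proximal algorithms in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast an algorithm can approach the θ\*-center, the dual solution selected by a penalty function θ. We consider convex programs of arbitrary dimension with a fixed number $m\ge5$ of constraints, Lipschitz gradients, and uniform level-set, Slater and Hoffman constants. After $N$ gradient evaluations or penalty proximal steps with bounded step-size, the best worst-case distance to the dual optimal set is of order $1/N$. The best worst-case distance to the θ\*-center is of order $\sqrt{(\ln N)/N}$ for the exponential penalty and $N^{-q/(q+1)}$ for the barrier $(-u)^{-q}/q$. For the log-barrier it does not tend to zero. The lower bounds hold for all algorithms, even randomized ones, and use only affine constraints. The usual penalty multiplier attains them. For the exact penalty proximal point iteration, optimized over all feedback rules, the same rates hold with $\sqrt N$ in place of $N$.

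**Keywords.** Convex programming, penalty schemes, Lagrange multipliers, lower complexity bounds.

## 1 Introduction

Let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex with Lipschitz gradients, and suppose that the problem

$$(P)\qquad f^*=\min\{f_0(x)\mid f_i(x)\le0,\ i=1,\dots,m\}$$

satisfies the Slater condition and has a nonempty bounded optimal set $S(P)$. Write $f=(f_1,\dots,f_m)$ and $L(x,\lambda)=f_0(x)+\langle\lambda,f(x)\rangle$, and let $S(D)$ be the dual optimal set. Penalty methods work with the function and the multiplier

$$f_r(x)=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r),\qquad \lambda_i(x,r)=\theta'(f_i(x)/r),\qquad r>0.\tag{1}$$

We call a closed convex function $\theta$ *admissible* if, on some interval $]-\infty,u_\theta[$ with $u_\theta\in[0,+\infty]$, it is $C^2$, $\theta''>0$, and $\theta'$ has range $]0,+\infty[$. Its Fenchel conjugate then satisfies $\theta^{*\prime}=(\theta')^{-1}$ and $\theta^{*\prime}(0^+)=-\infty$. Our *model penalties* are listed below, each with a function $\omega_\theta$ that will describe its rate.

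| penalty | $\theta(u)$ | $\theta^{*\prime}(s)$ | $\omega_\theta(\delta)$ |
|---|---|---|---|
| exponential | $e^u$ | $\ln s$ | $\sqrt{\delta\ln(1/\delta)}$ |
| power barrier, $q>0$ | $(-u)^{-q}/q$ | $-s^{-a}$, $a=1/(q+1)$ | $\delta^{1-a}$ |
| log-barrier | $-\ln(-u)$ | $-s^{-a}$, $a=1$ | $1$ |

Let $I=\{i\mid \nu_i>0\text{ for some }\nu\in S(D)\}$. The *θ\*-center* $\lambda^\theta$ is the minimizer of $\sum_{i\in I}\theta^*(\nu_i)$ over $S(D)$; see [4, 6]. Its coordinates in $I$ are positive, since $\theta^{*\prime}(0^+)=-\infty$.

Alvarez, Carrasco and Champion [1, 2] study the convergence of $\lambda(x^k,r_k)$ to $\lambda^\theta$ along inexact versions of the iteration

$$x^k=\operatorname{prox}_{h_kf_{r_k}}(x^{k-1}):=\operatorname*{argmin}_x\Big\{f_{r_k}(x)+\frac1{2h_k}\|x-x^{k-1}\|^2\Big\}.\tag{2}$$

Linear programs had been treated in [3, 5]. The analysis in [1] is qualitative. It leads to a stopping test based on the Karush-Kuhn-Tucker (KKT) conditions, and it leaves the speed of convergence open.

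This paper determines how far such results can be made quantitative. We find the optimal worst-case rate towards $\lambda^\theta$ for each model penalty, both for (2) and for arbitrary algorithms with access to gradients and proximal steps. We also prove that, for every admissible penalty, approaching $\lambda^\theta$ is strictly harder than approaching $S(D)$. The resulting order among the penalties is perhaps unexpected: the center of any power barrier with $q\ge1$ is cheaper than that of the exponential penalty.

We know of no earlier lower complexity bound for the θ\*-center. For a fixed linear program, the exact exponential penalty path is analyzed in [6, 15]. Straszak and Vishnoi [14] prove a square-root upper bound, up to logarithms, on the sensitivity of entropy maximizers with integer data. Ouyang and Xu [13] give lower bounds under affine constraints. Those concern the objective, feasibility and the primal distance, with a number of constraints that grows with $N$.

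Two of our tools are borrowed. We hide information from the algorithm with the function of Nemirovski and Yudin [12], smoothed as in [9] and randomly rotated as in [16]. We make gradients small by the accumulative regularization of Lan, Ouyang and Zhang [11]. The new ingredients are the sharp sensitivity analysis of the center and the coupling that carries the hidden information into $S(D)$.

Section 2 fixes the class of problems and the model of computation. Section 3 studies the sensitivity of the θ\*-center. In Section 4 we state the main result, treat the simpler case of (2), and then give the general proof. Section 5 compares the resulting costs.

## 2 A worst-case framework for dual convergence

Norms are Euclidean unless indicated, and $B(R)$ is the closed ball of radius $R$ about the origin. For $K\ge1$, let $\mathcal P(m,K)$ be the class of the above programs, in all dimensions $d$, that satisfy the following hypotheses.

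- **(H₁)** For $i=0,\dots,m$, $\nabla f_i$ is $K$-Lipschitz, $|f_i(0)|\le K$ and $\|\nabla f_i(0)\|\le K$.
- **(H₂)** $\{x\mid f_0(x)\le f^*+1,\ f_i(x)\le1\ \forall i\ge1\}\subset B(K)$.
- **(H₃)** Some $\bar x\in B(K)$ satisfies $f_i(\bar x)\le-1/K$ for all $i\ge1$.
- **(H₄)** For some $x^*\in S(P)$ and all $\lambda\ge0$,
$$\operatorname{dist}(\lambda,S(D))\le K\big(\|\nabla_xL(x^*,\lambda)\|+|\langle\lambda,f(x^*)\rangle|\big).$$

**Remark 2.1.** Every program of §1 belongs to $\mathcal P(m,K)$ for some $K$. Indeed, the set in (H₂) has the same recession cone as $S(P)$, and (H₄) is Hoffman's bound [10] for the linear system that defines $S(D)$ at $x^*$. No second-order or strict complementarity condition is imposed.

A *query* is a triple $(x,r,h)$ with $r>0$ and $0\le h\le K$. Its answer consists of the point $z=\operatorname{prox}_{hf_r}(x)$, where $z=x$ if $h=0$, and of the values and gradients of $f_0,\dots,f_m$ at $z$.

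An *algorithm* knows $d,m,K,\theta$ and $N$. It makes at most $N$ queries, adaptively and possibly at random, and returns $\hat\lambda\in\mathbb R^m$. Other computations are free. We set

$$e_N=\inf_{\rm alg.}\ \sup_{\mathcal P(m,K)}\mathbb E\operatorname{dist}(\hat\lambda,S(D)),\qquad e_N^\theta=\inf_{\rm alg.}\ \sup_{\mathcal P(m,K)}\mathbb E\|\hat\lambda-\lambda^\theta\|.$$

The positive constants $c,C$, and the meaning of "small" and "large", depend only on $m,K,\theta$ unless stated otherwise.

Our upper bounds will tie the size of $\nabla f_r(x)$ to $r$. With curved constraints some such link is needed.

**Example 2.2.** Take $\theta=\exp$ and the data of [1, Example 4.3]:
$$f_0=x_1,\quad f_1=x_1^2+(x_2-1)^2-1,\quad f_2=-2x_1-2,\quad f_3=x_2-x_1-2.$$
Here $\lambda^\theta=(\frac14,\frac14,0)$. Let $r_k=1/k$ and $x^k=(-1+\gamma r_k,\,1-\sqrt{r_k})$, where $e^{2\gamma}=2(1+e)$. Then $x^k$ tends to the solution and $\nabla f_{r_k}(x^k)\to0$. Thus (2) holds with $h_k=1$, up to a vanishing error in its optimality condition. However,
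$$\lambda(x^k,r_k)\to\frac{(e,1,0)}{2(1+e)}\ne\lambda^\theta.$$
So Theorem 4.1 of the preprint [1] requires a further hypothesis; the journal article [2] imposes a condition on the objective values. We use neither result below.

## 3 Preliminaries on the sensitivity of the θ\*-center

### 3.1 A family of polytopes

For $0<\zeta\le1$ and $|\tau|\le\zeta$, let $S(\zeta,\tau)=\{\lambda\in\mathbb R^5_+\mid A\lambda=b\}$, where

$$A=\begin{pmatrix}1&1&0&0&0\\ \zeta/2&-\zeta/2&-1&1&0\\0&0&3&3&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\ \tau\\6\zeta\end{pmatrix}.$$

With $(\lambda_1,\lambda_2)=(1+u,1-u)$, the last two equations read

$$\lambda_4-\lambda_3=\tau-\zeta u,\qquad3(\lambda_3+\lambda_4)+\lambda_5=6\zeta.\tag{3}$$

This polytope contains a positive point, so its θ\*-center is positive. Let $u(\zeta,\tau)$ be the value of $u$ at the center. Exchanging the coordinates $1\leftrightarrow2$ and $3\leftrightarrow4$ shows that $u(\zeta,\cdot)$ is odd.

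**Lemma 3.1.**

*(a) For all $\lambda\ge0$, $\operatorname{dist}(\lambda,S(\zeta,\tau))\le8\|A\lambda-b\|$.*

*(b) If $\theta$ is a model penalty and $\delta>0$ is small, then $u(\zeta,\delta)\ge c\,\omega_\theta(\delta)$ for some $\zeta\in[\delta,1]$.*

*(c) For every admissible $\theta$, $\sup_{0<\zeta\le1}u(\zeta,\zeta)/\zeta=+\infty$.*

*Proof.* (a) Let $\varepsilon=\|A\lambda-b\|$. We restore the three equations in turn. The first requires moving $(\lambda_1,\lambda_2)$ by at most $\varepsilon$ in the $\ell^1$ norm. The second then requires raising $\lambda_3$ or $\lambda_4$ by at most $3\varepsilon/2$. The third now has a residual of at most $11\varepsilon/2$.

If its left side is too small, raise $\lambda_5$. If it is too large, lower $\lambda_5$, and then lower $\lambda_3$ and $\lambda_4$ by equal amounts. This succeeds, because when $\lambda_5=\min(\lambda_3,\lambda_4)=0$ the left side is $3|\tau-\zeta u|\le6\zeta$. The total displacement is at most $8\varepsilon$.

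(b) Put $g=\theta^{*\prime}$. The kernel of $A$ contains $(1,-1,\zeta/2,-\zeta/2,0)$ and $(0,0,1,1,-6)$. Hence the center satisfies

$$g(1+u)-g(1-u)=\frac\zeta2\big(g(\lambda_4)-g(\lambda_3)\big),\qquad g(\lambda_3)+g(\lambda_4)=6g(\lambda_5).\tag{4}$$

Let $\tau=\delta\in\,]0,\zeta]$. As $g$ is increasing, (3) and (4) force $u>0$. As $g$ is Lipschitz on $[\frac12,\frac32]$, either $u>\delta/(2\zeta)$ or

$$\lambda_4-\lambda_3\ge\delta/2\quad\text{and}\quad u\ge c\,\zeta\big(g(\lambda_4)-g(\lambda_3)\big).\tag{5}$$

For the barriers take $\zeta=\delta$. The first alternative gives $u>1/2$. In the second, $\lambda_4\le2\delta$ and $g$ is concave. So $g(\lambda_4)-g(\lambda_3)\ge g'(2\delta)\delta/2$, and $u\ge c\delta^{1-a}$.

For the exponential take $\zeta=\sqrt{\delta/\ln(1/\delta)}\in[\delta,\sqrt\delta]$. The first alternative gives $u>\omega_\theta(\delta)/2$. In the second, (4) yields $\lambda_3\lambda_4=\lambda_5^6\le6^6\delta^3$, while $\lambda_4\ge\delta/2$. Thus $\lambda_4/\lambda_3\ge c/\delta$, and (5) gives $u\ge c\,\zeta\ln(1/\delta)=c\,\omega_\theta(\delta)$.

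(c) Suppose that $u(\zeta,\zeta)=O(\zeta)$ as $\zeta\to0$. For small $\zeta$ we have $0<u\le1/4$, so (3) gives $\lambda_4\ge3\zeta/4$ and $\lambda_3\le5\zeta/8$. By (4),
$$0\le g(3\zeta/4)-g(5\zeta/8)\le g(\lambda_4)-g(\lambda_3)=O(1).$$
Thus $g(6s/5)-g(s)$ is bounded near $0$. Iterating, so is $g(6\zeta)-g(3\zeta/4)$. The second equation in (4) now gives
$$6g(6\zeta)\ge6g(\lambda_5)\ge2g(\lambda_4)-O(1)\ge2g(6\zeta)-O(1).$$
This contradicts $g(0^+)=-\infty$. □

### 3.2 Stability for the power barriers

In the exponential example, $\lambda_3$ is far smaller at the center than elsewhere on the polytope. We show that this cannot happen for a power barrier, and deduce that the exponent in Lemma 3.1(b) is sharp.

Fix $a\in\,]0,1[$ and $\kappa\ge1$. Let $V\subset\mathbb R^m$ be an affine subspace such that $S=V\cap\mathbb R^m_+$ is nonempty and

$$S\subset[0,\kappa]^m,\qquad\operatorname{dist}(z,S)\le\kappa\operatorname{dist}(z,V)\quad\forall z\ge0.\tag{6}$$

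For $0<\delta\le1$, call $\lambda$ *$\delta$-central* if $\lambda_i\ge\delta$ for all $i$, $\operatorname{dist}(\lambda,S)\le\kappa\delta$, and

$$\sum_i\lambda_i^{-a}(\nu_i-\lambda_i)\le\kappa\delta^{1-a}\qquad\forall\nu\in S.\tag{7}$$

**Lemma 3.2.** *Any two $\delta$-central points satisfy $\|\lambda-\mu\|\le C\delta^{1-a}$, where $C$ depends only on $m,a,\kappa$.*

*Proof.* Otherwise there is a sequence of data $(V,\delta,\lambda,\mu)$ with $\|\lambda-\mu\|/\delta^{1-a}\to\infty$. We omit its index. We write $X\lesssim Y$ if $X/Y$ is bounded above, $X\asymp Y$ if $X\lesssim Y\lesssim X$, and $X\ll Y$ if $X/Y\to0$. Passing to subsequences, we assume that the finitely many ratios compared below converge in $[0,+\infty]$, and that the selected indices are constant.

Let $\bar\lambda,\bar\mu$ be the projections of $\lambda,\mu$ onto $S$, and let $\ell_i=\max_{\nu\in S}\nu_i$. We shall use

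$$\operatorname{dist}(z,S)\le(1+\kappa)\|z_-\|\quad(z\in V),\qquad s^{-a}\min(s,t)\le t^{1-a}\quad(s>0,\ t\ge0).\tag{8}$$

The first inequality follows by applying (6) to the positive part of $z$.

*Step 1. We claim that $\lambda_i\asymp\ell_i+\delta\asymp\mu_i$ for all $i$.*

Since $\delta\le\lambda_i\le\ell_i+\kappa\delta$, it suffices by symmetry to show that $J=\{i\mid\lambda_i\ll\ell_i\}$ is empty. Fix a constant $\gamma\in\,]0,1]$ with $\gamma\ell_i\le\lambda_i$ for $i\notin J$. For $\nu\in S$ put
$$z(\nu)=(1+\gamma)\bar\lambda-\gamma\nu\in V.$$
Then $z_i(\nu)\ge-\kappa\delta$ for $i\notin J$.

Suppose that $J\ne\emptyset$. Choose $j\in J$ with $\ell_j$ largest, and $\nu\in S$ with $\nu_j=\ell_j$. We have $z_i(\nu)\ge-\ell_j$ on $J$, and $\delta\ll\ell_j$. By (8), some $z'\in S$ satisfies $\|z'-z(\nu)\|\lesssim\ell_j$. The point $\nu'=(z'+\gamma\nu)/(1+\gamma)$ lies in $S$, with $\|\nu'-\lambda\|\lesssim\ell_j$ and $\nu'_j\ge\gamma\ell_j/2$. Applying (7) to $\nu'$, and then (8), we get
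$$\lambda_j^{-a}\ell_j\lesssim\delta^{1-a}+\sum_{i\ne j}\lambda_i^{-a}\min(\lambda_i,\|\nu'-\lambda\|)\lesssim\ell_j^{1-a}.$$
This contradicts $\lambda_j\ll\ell_j$.

*Step 2. With $w_i=\mu_i^{-a}-\lambda_i^{-a}$, we claim that*
$$\sup_{\nu\in S}|\langle w,\nu-\mu\rangle|\lesssim\delta^{1-a}.\tag{9}$$

As $J=\emptyset$, for each $\nu\in S$ there is now $z'\in S$ with $z'-\lambda=-\gamma(\nu-\lambda)+O(\delta)$. Apply (7) to both $\nu$ and $z'$, and use $\lambda_i^{-a}\le\delta^{-a}$. This gives $|\sum_i\lambda_i^{-a}(\nu_i-\lambda_i)|\lesssim\delta^{1-a}$ uniformly on $S$. The same holds for $\mu$. Hence $\langle w,\cdot\rangle$ varies by $O(\delta^{1-a})$ on $S$. Since $|\langle w,\bar\mu-\mu\rangle|\lesssim\delta^{1-a}$, (9) follows.

*Step 3. We construct a point of $S$ that violates (9).*

Put
$$u=\lambda-\mu,\qquad p_i=|u_i|/\mu_i,\qquad E_i=|u_i|\mu_i^{-a}=p_i\mu_i^{1-a}.$$
By Step 1, $p_i\lesssim1$. Moreover, $w_i$ has the sign of $u_i$, and $|w_i|$ lies between two positive constant multiples of $p_i\mu_i^{-a}$.

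Since $\mu$ is bounded, the set $H=\{i\mid E_i\gg\delta^{1-a}\}$ is nonempty. Choose $j\in H$ with $p_j$ largest, and let $Z=\{i\mid p_i>p_j\}$. If $i\in Z$, then $i\notin H$, so $E_i\ll E_j$ and therefore $\mu_i\lesssim\mu_j$. It follows that
$$|u_i|=E_i\mu_i^a\ll|u_j|\quad(i\in Z),\qquad\delta\le\delta^{1-a}\mu_j^a\ll|u_j|.$$

Let $u'$ be $u$ with the coordinates in $Z$ set to zero, and let $z=\mu+u'/p_j$. Then $0\le z\le2\mu$. Comparing $z$ with $\bar\mu+(\bar\lambda-\bar\mu)/p_j\in V$, we find
$$\operatorname{dist}(z,V)\lesssim\frac1{p_j}\Big(\delta+\sum_{i\in Z}|u_i|\Big)\ll\mu_j.$$
By (6) there is $\nu=z+\xi\in S$ with $\|\xi\|\ll\mu_j$. Also $|\xi_i|\le\ell_i+2\mu_i\lesssim\mu_i$ for every $i$.

We have $\langle w,\nu-\mu\rangle=\langle w,u'\rangle/p_j+\langle w,\xi\rangle$. The first term is at least $|w_j|\mu_j\gtrsim E_j$. For $i\notin H$, $|w_i\xi_i|\lesssim E_i\ll E_j$. For $i\in H$, (8) gives
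$$|w_i\xi_i|\lesssim p_j\mu_i^{-a}\min(\mu_i,\|\xi\|)\le p_j\|\xi\|^{1-a}\ll E_j.$$
Thus $\langle w,\nu-\mu\rangle\gtrsim E_j\gg\delta^{1-a}$, contradicting (9). □

### 3.3 Error bounds for penalty multipliers

In this subsection $\theta$ is a model penalty and $(P)\in\mathcal P(m,K)$. By (H₁), some $C_0=C_0(K)$ bounds all $|f_i|$ and $\|\nabla f_i\|$ on $B(5K)$. Set
$$M=2K(2C_0+5K+m),\qquad\Lambda=K(1+m(M+2)).$$
Let $\tilde\theta$ equal $\theta$ up to the point where $\theta'=M+2$, and continue along the tangent line afterwards. Let $\tilde f_r\le f_r$ be the corresponding penalized function. Notice that $\tilde\theta'$ is Lipschitz on $\mathbb R$.

**Lemma 3.3.** *Every $\nu\in S(D)$ satisfies $\|\nu\|_1\le M$. For small $r$, the following hold.*

*(a) If $x\in B(4K)$, and $\|\nabla f_r(x)\|\le1$ or $\|\nabla\tilde f_r(x)\|\le1$, then $\tilde f_r=f_r$ near $x$ and $\|\lambda(x,r)\|_1\le M$.*

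*(b) Both $f_r$ and $\tilde f_r$ have a minimizer in $B(2K)$.*

*Proof.* The first assertion follows from $f^*\le L(\bar x,\nu)\le f_0(\bar x)-\|\nu\|_1/K$.

(a) The inequality $-u\theta'(u)\le1+\theta'(u)$ holds for each model penalty and for its truncation. Let $\lambda$ be the multiplier of whichever penalty is used, so that $\|\nabla_xL(x,\lambda)\|\le1$. By convexity,
$$f_0(x)-r(m+\|\lambda\|_1)\le L(x,\lambda)\le L(\bar x,\lambda)+5K\le f_0(\bar x)-\|\lambda\|_1/K+5K.$$
For $r\le1/(2K)$ this gives $\|\lambda\|_1\le M$. In particular, the truncation is inactive near $x$.

(b) Let $\|x\|=2K$. By (H₂), $L(x,\nu)\ge f^*+1$ either for $\nu=0$ or for $\nu$ equal to a dual solution plus a coordinate unit vector. Fenchel's inequality with the slopes $\nu_i+r\in[r,M+2]$ then gives
$$\tilde f_r(x)\ge f^*+1-Cr\ln(1/r).$$
At $y=(1-\sqrt r)x^*+\sqrt r\,\bar x\in B(K)$ we have $f_i(y)/r\le-1$ for $i\ge1$, and so $f_r(y)\le f^*+C\sqrt r$. Both functions are closed and convex, and both are smaller at $y$ than anywhere on the sphere. The claim follows. □

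**Proposition 3.4.** *Let $\delta>0$ be small and $r=r_\delta:=\delta/|\theta^{*\prime}(\delta)|$. If $x\in B(4K)$ and $\|\nabla f_r(x)\|\le\delta^2$, then $\lambda=\lambda(x,r)$ satisfies*
$$\operatorname{dist}(\lambda,S(D))\le C\delta,\qquad\|\lambda-\lambda^\theta\|\le C\omega_\theta(\delta).$$

*Proof.* Let $\bar\lambda$ be the projection of $\lambda$ onto $S(D)$, and put $D=\|\lambda-\bar\lambda\|$. By Lemma 3.3, $\nabla_xL(\cdot,\lambda)$ is $\Lambda$-Lipschitz. The point $y=x^*-\nabla_xL(x^*,\lambda)/\Lambda$ has norm at most $C$, and
$$L(y,\lambda)\le f^*-|\langle\lambda,f(x^*)\rangle|-\frac{\|\nabla_xL(x^*,\lambda)\|^2}{2\Lambda}\le f^*-cD^2.$$
The last inequality uses (H₄) and $|\langle\lambda,f(x^*)\rangle|\le MC_0$.

Since $\nabla_xL(x,\lambda)=\nabla f_r(x)$, convexity gives $L(x,\lambda)\le L(y,\lambda)+C\delta^2$. Also $L(x,\nu)\ge f^*$ on $S(D)$. Therefore

$$cD^2+\langle f(x),\lambda-\nu\rangle\le C\delta^2\qquad\forall\nu\in S(D).\tag{10}$$

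Recall that $f_i(x)=r\theta^{*\prime}(\lambda_i)$. If $\delta\le\lambda_i\le M$, then $|f_i(x)|\le\delta$. If $\lambda_i<\delta$, then $f_i(x)<0$ and
$$f_i(x)(\bar\lambda_i-\lambda_i)\le r\lambda_i|\theta^{*\prime}(\lambda_i)|\le\delta^2,$$
because $s|\theta^{*\prime}(s)|$ is nondecreasing near $0$. So (10) with $\nu=\bar\lambda$ yields $cD^2\le C\delta^2+m\delta D$, whence $D\le C\delta$. Dividing (10) by $r$ also gives

$$\sum_i\theta^{*\prime}(\lambda_i)(\lambda_i-\nu_i)\le C\delta|\theta^{*\prime}(\delta)|\qquad\forall\nu\in S(D).\tag{11}$$

For the log-barrier, the second estimate only asserts boundedness, which we have.

For the exponential, let $\Theta(\nu)=\sum_i(\nu_i\ln\nu_i-\nu_i)$. By convexity and (11), $\Theta(\lambda)\le\Theta(\lambda^\theta)+C\delta\ln(1/\delta)$. On $[0,M]^m$, $\Theta$ has modulus of continuity $O(t\ln(1/t))$ as $t\to0$, so the same bound holds for $\Theta(\bar\lambda)$. Moreover $\Theta$ is $1/M$-strongly convex there, and $\lambda^\theta$ minimizes it on $S(D)$. Hence $\|\bar\lambda-\lambda^\theta\|^2\le C\delta\ln(1/\delta)$.

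For a power barrier, take
$$V=\{\nu\mid\nabla_xL(x^*,\nu)=0,\ \langle\nu,f(x^*)\rangle=0\}.$$
Then $S(D)=V\cap\mathbb R^m_+$ satisfies (6) with $\kappa\le C$, by (H₄). The expression $s^{-a}\nu_i-s^{1-a}$ decreases with $s$. So (11) shows that $\lambda+\delta\mathbf 1$ is $\delta$-central, after enlarging $\kappa$. The same holds for $\lambda^\theta+\delta\mathbf 1$, by the optimality condition $\sum_{i\in I}(\lambda_i^\theta)^{-a}(\nu_i-\lambda_i^\theta)\le0$ and the fact that $\nu_i=0$ outside $I$. Lemma 3.2 concludes the proof. □

## 4 Optimal rates of convergence to the θ\*-center

### 4.1 The main result

**Theorem 4.1.** *There is an absolute constant $K_0$ such that the following holds for all $m\ge5$ and $K\ge K_0$.*

*(i) If $\theta$ is a model penalty, then for large $N$*
$$\frac cN\le e_N\le\frac CN,\qquad c\,\omega_\theta(1/N)\le e_N^\theta\le C\,\omega_\theta(1/N).$$
*Both upper bounds are attained by one deterministic algorithm. It uses only values and gradients, and returns a multiplier of the form (1).*

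*(ii) For every admissible $\theta$, $Ne_N^\theta\to+\infty$.*

*The lower bounds remain valid on the subclass of programs with affine constraints.*

The bound $e_N\le C/N$ needs no proximal query, so it holds whatever $\theta$ is. Thus (ii) says that no admissible penalty selects its multiplier for free. By (i), for the model penalties, no other way of extracting a multiplier from the answers improves on the order attained by (1).

**Remark 4.2.** As is usual for complexity bounds, the difficult programs depend on $N$. The theorem describes the best guarantee in terms of $m$ and $K$. A fixed program may have a better asymptotic rate, with constants depending on finer features of its data.

### 4.2 Two programs that look alike

Let $v_1,\dots,v_T\in\mathbb R^n$ be orthonormal. We use parameters

$$\beta=\frac1{5\sqrt T},\qquad\rho=\frac\beta T,\qquad0<G\le\frac\rho{25K},\qquad0<\delta\le\tfrac12\sqrt{G\beta},\tag{12}$$

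and choose $\eta\in\,]0,\sqrt{G\beta}]$ with $\eta/(1+\eta^2)=\delta$. For $s\in\mathbb R$, $y\in\mathbb R^n$ and $1\le k\le T$, define
$$\chi_k(y)=\max\Big\{2\|y\|-4,\ \max_{j\le k}(\langle v_j,y\rangle-j\rho)\Big\},$$
$$\varphi_k(s,y)=G(\chi_k(y)+\beta|s|),\qquad\varphi_\pm(s,y)=\max\{\varphi_T(s,y),\ G\beta(|s\mp1|-4)\}.$$

The functions $\varphi_k,\varphi_\pm$ are convex and $3G$-Lipschitz. Let $\Phi_k,\Phi_\pm$ be their Moreau envelopes, given by $\Phi(p)=\min_{p'}\{\varphi(p')+\frac12\|p-p'\|^2\}$. Each envelope is convex and has a $1$-Lipschitz gradient of norm at most $3G$. The minimum defining $\Phi(p)$ is attained within distance $3G$ of $p$.

Take $A,b$ from §3.1 with $|\tau|+\delta\le\zeta$, and let $A_i$ be the columns of $A$. The programs $(P_\pm)$ have variable $x=(t,s,y)\in\mathbb R^3\times\mathbb R\times\mathbb R^n$ and objective

$$f_0(x)=-\langle b,t\rangle+\tfrac12\|t-(0,\eta s,0)\|^2+\tfrac12(|s|-1)_+^2+\tfrac12(\|y\|-1)_+^2+\Phi_\pm(s,y).\tag{13}$$

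Their constraints are $f_i(x)=\langle A_i,t\rangle$ for $i\le5$, and $f_i\equiv-1$ for $i>5$.

**Lemma 4.3.**

*(a) There is an absolute constant $K_0$ such that $(P_\pm)\in\mathcal P(m,K)$ for $K\ge K_0$. The dual optimal sets are $S(\zeta,\tau\pm\delta)\times\{0\}$.*

*(b) Let $k\le T$, and suppose that*
$$\|\bar y\|>5\qquad\text{or}\qquad|\langle v_j,\bar y\rangle|\le\rho/4\ \text{ for all }k\le j\le T.\tag{14}$$
*Then $\Phi_+=\Phi_-=\Phi_k$ on the open cylinder $U(\bar y)$ defined by $\|y-\bar y\|<\rho/8$.*

*Proof.* (a) The unit vector $y^*=-5\beta\sum_jv_j$ satisfies $\chi_T(y^*)\le-5\beta$. Hence
$$\varphi_\pm(s,y^*)=G\beta(|s\mp1|-4)=\min_y\varphi_\pm(s,y)\qquad\forall s.$$
It follows that $y^*$ minimizes $\Phi_\pm(s,\cdot)$, and that $\Phi_\pm(s,y^*)=\frac12(s\mp1)^2-4G\beta$ whenever $|s\mp1|\le G\beta$.

This applies to $s^*=\pm1/(1+\eta^2)$. At $x^*=(0,s^*,y^*)$ we obtain
$$\nabla_yf_0=0,\qquad\partial_sf_0=\eta^2s^*+s^*\mp1=0,\qquad\nabla_tf_0=-(2,\tau\pm\delta,6\zeta).$$
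The first five constraints are active at $x^*$. So $x^*$ is a KKT point, with the stated set of multipliers.

We now check the hypotheses, all with absolute constants. (H₁) is immediate. (H₂) holds because $f^*\le f_0(0)\le0$ and $f_0(x)\ge c\|x\|^2-C$, as $\Phi_\pm\ge-1$ and $\eta\le1$. For (H₃), take $t=(-1,0,-1)$, $s=0$ and $y=0$. Finally, (H₄) follows from Lemma 3.1(a) and $|\langle\lambda,f(x^*)\rangle|=\sum_{i>5}\lambda_i$.

(b) Let $\|y-\bar y\|\le\rho/4$. In the first case of (14), $\|y\|\ge4$, so $\chi_T(y)=\chi_k(y)=2\|y\|-4\ge0$. In the second case, $|\langle v_j,y\rangle|\le\rho/2$ for $j\ge k$. The $k$-th affine piece then dominates the later ones, so $\chi_T(y)=\chi_k(y)\ge-\rho/2-\beta$.

In both cases
$$\varphi_T=\varphi_k\ge G\beta(|s|-3)\ge G\beta(|s\mp1|-4),$$
and thus $\varphi_\pm=\varphi_k$. Since $\rho/8+3G\le\rho/4$, the envelopes agree on $U(\bar y)$. □

We also record how far apart the targets are. Take $\tau=0$ and $\zeta$ as in Lemma 3.1(b). The second row of $A$ has norm less than $2$, and $u(\zeta,\cdot)$ is odd. Therefore, for a model penalty and small $\delta$,

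$$\operatorname{dist}(S(D_+),S(D_-))\ge\delta,\qquad\|\lambda_+^\theta-\lambda_-^\theta\|\ge c\,\omega_\theta(\delta).\tag{15}$$

### 4.3 The case of the exact proximal iteration

Consider the methods that perform $N$ steps of (2) from $x^0=0$. They may choose $r_k>0$ and $h_k\in\,]0,K]$ by any rule based on the previous iterates and on the values and gradients there. This includes the feedback rule (34) of [1]. The output $\hat\lambda$ may be any function of this information up to $x^N$. Let $\bar e_N$ and $\bar e_N^\theta$ be defined like $e_N$ and $e_N^\theta$, with the infimum restricted to these methods.

**Theorem 4.4.** *Let $m\ge5$, $K\ge K_0$, and let $\theta$ be a model penalty. For large $N$,*
$$cN^{-1/2}\le\bar e_N\le CN^{-1/2},\qquad c\,\omega_\theta(N^{-1/2})\le\bar e_N^\theta\le C\,\omega_\theta(N^{-1/2}).$$
*The lower bounds already hold with affine constraints in dimension $d=5$. The upper bounds are attained by $\lambda(x^N,r)$, with $h_k=1$ and a constant parameter $r$ chosen in terms of $N$.*

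*Proof.* In §4.2 take $T=n=1$, $G=\rho/(25KN)$ and $\delta=1/(50\sqrt{KN})$. Condition (14) holds with $k=1$ and $\bar y=0$, so the two programs coincide on $U(0)$.

For either program, the $y$-component of the optimality condition in (2) gives $|y^k|\le|y^{k-1}|+3GK$. Thus $|y^k|\le3\rho/25<\rho/8$ for $k\le N$, and all iterates lie in $U(0)$. By induction the two runs coincide. Indeed, at each step the two strictly convex functions being minimized agree on a set containing both minimizers. The output is therefore the same for $(P_+)$ and $(P_-)$, and (15) gives the lower bounds.

For the upper bounds we use a standard estimate [8] (see also [7]). If a closed proper convex function has a minimizer $\xi$, its proximal iterates with unit steps satisfy
$$\|x^N-\xi\|\le\|x^0-\xi\|,\qquad\|x^N-x^{N-1}\|\le\|x^0-\xi\|/N.$$
Set $\delta=\sqrt{2K/N}$ and $r=r_\delta$. By Lemma 3.3(b), $x^N\in B(4K)$ and $\|\nabla f_r(x^N)\|=\|x^N-x^{N-1}\|\le\delta^2$. Proposition 3.4 applies. □

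### 4.4 Proof for arbitrary algorithms

We prove Theorem 4.1 in four steps. The first two give the lower bounds.

**Step 1. With probability at least $1/2$, an algorithm cannot distinguish $(P_+)$ from $(P_-)$.**

In §4.2 take
$$T=N,\qquad G=\frac{\rho}{25K},\qquad n=N+2\cdot10^4N^5.$$
Then (12) allows any $\delta\le\delta_N:=1/(50\sqrt K\,N)$. Draw the orthonormal family $(v_j)$ uniformly, independently of the algorithm's random choices.

Consider the *auxiliary run*, in which the $k$-th query is answered with $\Phi_k$ in place of $\Phi_\pm$ in (13). Let $(x,r,h)$ be its $k$-th query. Denote by $f_r^0$ the penalized function with the term $\Phi_\pm$ deleted, and by $\bar y_k$ the $y$-component of $\operatorname{prox}_{hf_r^0}(x)$. Both the query and $\bar y_k$ depend only on $v_1,\dots,v_{k-1}$ and on the algorithm's random choices.

For $\Phi\in\{\Phi_k,\Phi_+,\Phi_-\}$, the point $z$ returned for this query satisfies
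$$z=\operatorname{prox}_{hf_r^0}(x-h\nabla\Phi(z)).$$
Proximal maps are nonexpansive and $3Gh<\rho/8$, so all three points lie in $U(\bar y_k)$. If $(k,\bar y_k)$ satisfies (14), the three programs agree on this open set, and the three answers are identical. Hence, if (14) holds for every $k\le N$, the runs on $(P_+)$ and $(P_-)$ both equal the auxiliary run.

Condition on $v_1,\dots,v_{k-1}$ and on the algorithm's choices. Each $v_j$ with $j\ge k$ is then uniform on the unit sphere of a subspace of dimension at least $n-N$. If $\|\bar y_k\|\le5$, the conditional mean of $\langle v_j,\bar y_k\rangle^2$ is at most $25/(n-N)$. By Markov's inequality and a union bound, the probability that (14) fails for some $k$ is at most
$$\frac{400N^2}{\rho^2(n-N)}=\frac{10^4N^5}{n-N}=\frac12.$$

**Step 2. The lower bounds.**

The dual optimal sets and their centers do not depend on $(v_j)$. Suppose that the targets for $(P_+)$ and $(P_-)$ are at distance at least $\varepsilon$. By Step 1, the sum of the two errors has expectation at least $\varepsilon/2$. Hence some family $(v_j)$ and some sign give an expected error of at least $\varepsilon/4$. Taking $\delta=\delta_N$ in (15) proves the lower bounds in (i).

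For (ii), fix $R>0$. By Lemma 3.1(c), there is $\zeta$ with $u(\zeta,\zeta)\ge R\zeta$. For $N$ large in terms of $\zeta$, divide $[0,\zeta]$ into equal intervals of length $2\delta$, with $\delta\in[\delta_N/2,\delta_N]$. Since $u(\zeta,0)=0$, one of them, say $[\tau-\delta,\tau+\delta]$, satisfies
$$u(\zeta,\tau+\delta)-u(\zeta,\tau-\delta)\ge2R\delta\ge R\delta_N.$$
Thus $e_N^\theta\ge R\delta_N/4$ for all such $N$. As $R$ is arbitrary, (ii) follows.

**Step 3. An accelerated method whose rate does not depend on $r$.**

This is Nesterov's acceleration in a standard composite form; we recall the argument. Let $F=\tilde f_r+Q$ have a minimizer $\xi$, where $Q$ is a known convex quadratic. One query at $y$ determines the convex model $F_y$ obtained by replacing each $f_i$ with its linearization at $y$. Since $\tilde\theta$ is nondecreasing and $(M+2)$-Lipschitz,
$$F_y\le F\le F_y+\tfrac\Lambda2\|\cdot-y\|^2.$$

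Starting from $z_0=x_0$, put $\alpha_k=2/(k+2)$, $y_k=(1-\alpha_k)x_k+\alpha_kz_k$, and
$$z_{k+1}=\operatorname*{argmin}_z\Big\{F_{y_k}((1-\alpha_k)x_k+\alpha_kz)+\tfrac{\Lambda\alpha_k^2}2\|z-z_k\|^2\Big\},\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_kz_{k+1}.$$
The value $F(x_{k+1})$ is at most this minimum. Comparing with $z=\xi$ and using strong convexity, we obtain
$$F(x_{k+1})-F(\xi)\le(1-\alpha_k)(F(x_k)-F(\xi))+\tfrac{\Lambda\alpha_k^2}2\big(\|\xi-z_k\|^2-\|\xi-z_{k+1}\|^2\big).$$
Divide by $\alpha_k^2$ and sum, using $\alpha_0=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. After $l$ queries,

$$F(x_l)-F(\xi)\le2\Lambda\|x_0-\xi\|^2/l^2.\tag{16}$$

**Step 4. The upper bounds.**

We follow the regularization scheme of [11]. Let $\delta$ be small and $r=r_\delta$, so that $r\ge\delta^2$. Set $F_0=\tilde f_r$, $\hat x_0=0$, and
$$\sigma_j=\frac{4^j\delta^2}{32K},\qquad F_j=F_{j-1}+\frac{\sigma_j}2\|\cdot-\hat x_{j-1}\|^2\qquad(j\ge1).$$
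Obtain $\hat x_j$ by $\lceil16\sqrt{\Lambda/\sigma_j}\rceil$ iterations of Step 3 on $F_j$, started at $\hat x_{j-1}$.

Let $\xi_j$ minimize $F_j$, and put $d_j=\|\hat x_j-\xi_j\|$. By Lemma 3.3(b), we may take $d_0\le2K$. Since $\xi_{j-1}$ minimizes $F_{j-1}$, we have $\|\xi_j-\hat x_{j-1}\|\le d_{j-1}$. Then (16) and the $\sigma_j$-strong convexity of $F_j$ give $d_j\le d_{j-1}/8$.

Stop at the first $J$ with $2K8^{-J}\le\delta^4$. The number of queries, including a last one at $\hat x_J$, is at most $C/\delta$. For $j\le J$,
$$\|\xi_J-\hat x_{j-1}\|\le d_{j-1}+2\sum_{l=j}^{J-1}d_l\le2d_{j-1}.$$
Hence $\xi_J\in B(4K)$, and the equation $\nabla F_J(\xi_J)=0$ yields
$$\|\nabla\tilde f_r(\xi_J)\|\le\sum_{j=1}^J2\sigma_jd_{j-1}\le\delta^2\sum_{j=1}^J2^{-j}\le\delta^2.$$
By Lemma 3.3(a), Proposition 3.4 applies at $\xi_J$.

Finally, $d_J\le\delta^4$ and $\tilde\theta'$ is Lipschitz. So the truncated multipliers at $\hat x_J$ and $\xi_J$ differ by at most $C\delta^4/r\le C\delta^2$. In particular, the truncation is inactive at $\hat x_J$ as well. The output $\hat\lambda=\lambda(\hat x_J,r)$ therefore satisfies
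$$\operatorname{dist}(\hat\lambda,S(D))\le C\delta,\qquad\|\hat\lambda-\lambda^\theta\|\le C\omega_\theta(\delta).$$
Taking $\delta$ to be a sufficiently large constant multiple of $1/N$ completes the proof. □

## 5 Comparison of the penalties

Table 1 restates Theorems 4.1 and 4.4 as the number of steps needed to guarantee a small error $\varepsilon$.

| target | best algorithm | best rule for (2) |
|---|---|---|
| the set $S(D)$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| center, power barrier | $\varepsilon^{-1-1/q}$ | $\varepsilon^{-2-2/q}$ |
| center, inverse barrier ($q=1$) | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| center, exponential penalty | $\varepsilon^{-2}\ln(1/\varepsilon)$ | $\varepsilon^{-4}\ln^2(1/\varepsilon)$ |
| center, log-barrier | no finite number | no finite number |

*Table 1: Worst-case costs on $\mathcal P(m,K)$ for $m\ge5$ and $K\ge K_0$, up to factors depending on $m,K,\theta$.*

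A KKT stopping test is much cheaper than any of these targets. Run Step 4 with $\theta=\exp$ and $r=\delta^2$. Since $f_i(\hat x_J)=r\ln\hat\lambda_i$, the quantities
$$\|\nabla_xL(\hat x_J,\hat\lambda)\|,\qquad\max_{i\ge1}f_i(\hat x_J),\qquad\max_{i\ge1}|\hat\lambda_if_i(\hat x_J)|$$
are all at most $C\delta^2$. Up to normalization, these are the residuals in the test of [1], and they fall below $\varepsilon$ after $O(\varepsilon^{-1/2})$ queries. Guaranteeing that accuracy for the distance to $S(D)$ costs the square of this number. Guaranteeing it for the exponential center squares the cost again, with an additional logarithm.

We have not determined the dependence of the constants on $m$, $K$ and $q$, nor the optimal rates for $m\le4$. In particular, the exponent $1+1/q$ tends to $1$ as $q\to\infty$, but we make no claim of uniformity in $q$. By Theorem 4.1(ii), no admissible penalty attains the cost $O(\varepsilon^{-1})$.
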